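# Wall exponents of ill-posed maximum-entropy programs on orthants

Claude

*Autonomous unpublished manuscript*

**Abstract:** A maximum-entropy program on $[0,\infty)^n$ may have no maximizer. Restricting it to the box $[0,K]^n$ restores one, at a price in entropy. For two means and one attractive product moment, the price is known to be of order $1/K$. We ask which rates are possible in general. Call a target confined if its dual optimal Gibbs weight decays exponentially. For confined ill-posed targets with polynomial constraints that include the means, we show that the price is asymptotic to the value of an explicit convex program, and hence to $cK^{-\kappa}$ with $\kappa$ rational. When the constraints are the means and any set of second moments, the exponents of such targets, over all dimensions, are exactly $1/2$ and the rationals in $[2/3,1]$. The bound $O(K^{-1/2})$ holds for every feasible target of this second kind, confined or not. For attractive programs without variance constraints, we express the constant $c$ as a linear program and disprove a conjectured additive formula.

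**Keywords:** maximum entropy; non-attainment; truncation; copositive matrices; completely positive completion; error bounds

**Mathematics Subject Classification:** 94A17, 44A60, 15B48, 90C25, 14P10

## 1. Introduction

On an unbounded domain, a maximum-entropy program can have a finite value and no maximizer, because a vanishing mass can carry part of a prescribed moment to infinity. The usual remedy is a wall at distance $K$. Aljohani and Alhawiti [1] determined what the wall costs in a basic case. If the means $\mu_1,\mu_2$ and the product moment $\mu_1\mu_2+\Delta$ are prescribed on the quadrant, with $\Delta>0$, the entropy lost is asymptotic to $\Delta(\mu_1^{-1}+\mu_2^{-1})/K$.

The exponent $1$ has a simple explanation: mass of order $K^{-2}$ is placed at distance $K$, where the energy is of order $K$. One might expect the same explanation to cover every program with first and second moments. This paper asks whether it does, and which other exponents can occur.

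One extra constraint already changes the rate. Take unit means and $\mathbb E[XY]>1$, and also prescribe $\mathbb E[X^2]=\omega$. The price is of order $K^{-1}$ for $\omega>2$, of order $K^{-2/3}$ for $\omega=2$, and of order $K^{-1/2}$ for $1<\omega<2$ (Example 6.2). These three exponents turn out to delimit the general answer.

### Main contributions

Call a target *confined* if its dual optimal Gibbs weight decays exponentially (Definition 2.3). The means are always among the constraints.

(i) For a confined ill-posed target with polynomial constraints, the price is asymptotic to the value of an explicit convex program. Consequently it is asymptotic to $cK^{-\kappa}$, with a rational *wall exponent* $\kappa>0$ (Theorem 3.1).

(ii) For programs prescribing the means and any set of second moments, the wall exponents of confined ill-posed targets form exactly the set
$$\{\tfrac12\}\cup\big(\mathbb Q\cap[\tfrac23,1]\big).$$
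We characterize the exponents $1/2$ and $1$, and we realize $2m/(2m+j)$, for $1\le j\le m$, in dimension $4m+1$ (Theorem 4.1 (b), (c)).

(iii) For every feasible target of such a program, confined or not, the price is $O(K^{-1/2})$ (Theorem 4.1 (a)).

(iv) For attractive programs without variance constraints, the constant $c$ is the value of a linear program. The additive formula proposed in [1, Section 8, Problem (4)] holds only when the constrained pairs are disjoint (Theorem 5.1).

The mechanism is a competition between two costs. Escaping mass pays for its energy. It also disturbs moments that it was not meant to carry, and the rest of the distribution corrects that disturbance at a quadratic cost. The second cost is negligible in [1], but it is responsible for every exponent in $[2/3,1)$.

### Scope

For second-moment programs, confinement fails only if the dual optimizer lies on the degenerate boundary of [1, Theorem 7.3 (e)]. It is therefore automatic for $n\le2$. It also holds for the programs in (iv). On the degenerate boundary we prove only the upper bound (iii).

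### Earlier work and what is added

Non-attainment on the half-line goes back at least to Dowson and Wragg [2]. The limiting Gibbs law is a generalized information projection in the sense of Csiszár and Matúš [3]. Junk [4] and Hauck, Levermore and Tits [5] describe non-attained moment vectors through normal cones, and Lemmas 2.2 and 2.4 are versions of their results. See [6] for the one-dimensional moment problem and [7] for non-steepness of truncated normal families. These works concern existence and the identification of the limit. The closest rate result that we know is [1, Theorem 5.3], and our lower bound extends its tilting argument. A competition between a Gaussian cost and a jump cost is familiar from Nagaev's large-deviation theorems [8].

On the matrix side, Drusvyatskiy, Pataki and Wolkowicz [9] showed that a coordinate projection of the semidefinite cone fails to be closed when a specified entry links an index with specified diagonal entry to one without. The same configuration causes our exponents below $1$. Sturm [10] proved Hölder error bounds with exponents $2^{-k}$ for semidefinite systems, and Tanigawa [11] showed that the underlying singularity degree is unbounded for completion problems. Our construction uses a chain of inequalities in the spirit of Sturm's example and of the conic representations of rational powers [12]. It must also be completely positive, prescribe only individual entries, and give matching two-sided bounds.

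Section 2 sets up the dual problem. Section 3 proves the reduction, and Section 4 classifies the exponents. Section 5 treats variance-free programs, and Section 6 gives two-dimensional examples.

## 2. Setup and notation

Let $Q_n=[0,\infty)^n$ and $B_K=[0,K]^n$, and let $|\cdot|$ be the Euclidean norm. Positive constants $c,C$ do not depend on $K$ and may change from line to line. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

The statistic is $T=(T_1,\dots,T_d)$. Each component is a finite linear combination of monomials with exponents in $\{0\}\cup[1,\infty)$. We assume that $x_1,\dots,x_n$ are among the components and that $1,T_1,\dots,T_d$ are linearly independent. By analyticity, the level sets of $\lambda\cdot T$ are null for $\lambda\ne0$. Fix $N\ge1$ with $|T|+|\nabla T|\le C(1+|x|)^N$.

A target $t\in\mathbb R^d$ is *feasible* if $\mathbb E_gT=t$ for some density $g$ on $Q_n$. Let $H$ be the supremum of $h(g)=-\int g\ln g$ over these densities, and let $H_K$ be the supremum over those supported in $B_K$. The target is *ill posed* if $H$ is not attained. The *price of the wall* is
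$$\mathcal E(K)=H-H_K .$$
The dual functions are
$$\Phi(\lambda)=\ln\int_{Q_n}e^{\lambda\cdot(t-T)}dx,\qquad \Phi_K(\lambda)=\ln\int_{B_K}e^{\lambda\cdot(t-T)}dx .$$

**Lemma 2.1** (Integrability gives a pointwise bound). *Let $B$ be $Q_n$, or $B_K$ with $K\ge1$. If $|\lambda|\le A$ and $\int_Be^{-\lambda\cdot T}\le A$, then $\lambda\cdot T(x)\ge-C\ln(2+|x|)$ on $B$, where $C$ depends only on $A$ and $T$.*

*Proof.* Each $x\in B$ lies in a cube of side $r=(2+|x|)^{-N}$ contained in $B$. On that cube, $\lambda\cdot T$ varies by at most a constant. Hence $A\ge r^ne^{-\lambda\cdot T(x)-C}$. $\square$

**Lemma 2.2** (Duality). *A target $t$ is feasible if and only if*
$$\text{for every }\lambda\ne0\text{ there is }x\in Q_n\text{ with }\lambda\cdot(t-T(x))>0. \tag{2.1}$$
*In that case $\Phi$ has a unique minimizer $\theta$, and for large $K$ the function $\Phi_K$ has a unique minimizer $\theta_K$. Moreover, $\theta_K\to\theta$ and $H_K=\Phi_K(\theta_K)\uparrow H=\Phi(\theta)$.*

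*Proof.* Under a feasible density, $\lambda\cdot(t-T)$ has mean zero and is nonzero almost surely. This gives (2.1).

Conversely, assume (2.1). By continuity and compactness of the unit sphere, there are $\delta,K_0>0$ such that, for every unit vector $\lambda$, we have $\lambda\cdot(t-T)\ge\delta$ on a subset of $B_{K_0}$ of volume at least $\delta$. Thus $\Phi_K(\lambda)\ge\delta|\lambda|+\ln\delta$ for all $\lambda$ and all $K\ge K_0$. Being smooth and strictly convex, $\Phi_K$ has a unique minimizer $\theta_K$. The equation $\nabla\Phi_K(\theta_K)=0$ says that the density proportional to $e^{-\theta_K\cdot T}$ on $B_K$ has moments $t$. So $t$ is feasible, and Gibbs' inequality gives
$$\Phi_K(\theta_K)=H_K\le H\le\inf\Phi .$$

The right side is finite because the coordinates are among the statistics. Hence $\theta_K$ is bounded. If $\theta$ is a limit point, monotonicity in $K$ gives $\Phi_{K'}(\theta)\le\lim_KH_K$ for each fixed $K'$. Letting $K'\to\infty$ yields $\Phi(\theta)\le\lim_KH_K\le H\le\inf\Phi$. Strict convexity of $\Phi$ on its domain makes $\theta$ unique. $\square$

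In particular, $\int_{B_K}e^{-\theta_K\cdot T}=e^{H_K-\theta_K\cdot t}$ converges to a positive limit. Lemma 2.1 therefore gives, for large $K$,
$$\theta_K\cdot T(x)\ge-C\ln(2+|x|)\qquad(x\in B_K). \tag{2.2}$$

**Definition 2.3** (Confinement, bulk and excess). A vector $\theta$ is *confining* if $\theta\cdot T(x)\ge c|x|-C$ on $Q_n$. For such a vector, let $\pi\propto e^{-\theta\cdot T}$ be the Gibbs density, and put
$$\tau=\mathbb E_\pi T,\qquad \Sigma=\operatorname{Cov}_\pi(T)\succ0,\qquad F=\theta\cdot T+C_0,$$
where $C_0$ is any constant making $F\ge1$. Then $F\ge c(1+|x|)$. A feasible target $t$ is *confined* if the minimizer of $\Phi$ is confining. We then call $\pi$ its *bulk* and $\xi=t-\tau$ its *excess*.

Every feasible density satisfies $h(g)=H-D(g\|\pi)$. A confined target is therefore ill posed exactly when $\xi\neq0$.

**Lemma 2.4** (Possible excesses). *Let $\theta$ be confining. The target $t=\tau+\xi$ is feasible with bulk $\pi$ if and only if*
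$$\lambda\cdot\xi\ge0\quad\text{whenever }(\lambda\cdot T)/F\text{ is bounded below on }Q_n. \tag{2.3}$$

*Proof.* We have $\Phi(\theta+s\lambda)-\Phi(\theta)=\ln\mathbb E_\pi e^{s\lambda\cdot(t-T)}$. If $\lambda\cdot T\ge-CF$, the right derivative at $s=0$ is $\lambda\cdot\xi$, by dominated convergence with the envelope $|\lambda\cdot T|e^{F/2}$. This proves necessity.

Assume (2.3). If $\Phi(\theta')<\infty$, Lemma 2.1 gives $(\theta'-\theta)\cdot T\ge-CF$. Jensen's inequality then gives $\Phi(\theta')-\Phi(\theta)\ge(\theta'-\theta)\cdot\xi\ge0$, so $\theta$ minimizes $\Phi$. If (2.1) failed, some $\lambda\ne0$ would satisfy $\lambda\cdot T\ge\lambda\cdot t$ everywhere. Averaging under $\pi$ would give $\lambda\cdot\xi<0$, contrary to (2.3). $\square$

## 3. The reduction theorem

For a confined target, define
$$V(K)=\max\Big\{\lambda\cdot\xi-\tfrac12\lambda^\top\Sigma\lambda:\ \lambda\cdot T\le F\text{ on }B_K\Big\}. \tag{3.1}$$
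We call $\lambda$ *admissible* if it satisfies the constraint in (3.1).

**Theorem 3.1** (Reduction and power law). *Let $t$ be confined and ill posed.*

(a) *$\mathcal E(K)\sim V(K)$ as $K\to\infty$.*

(b) *With $\nu$ ranging over finite positive measures on $B_K$ and $|v|_*^2=v^\top\Sigma^{-1}v$,*
$$V(K)=\min_\nu\Big\{\int F\,d\nu+\tfrac12\Big|\int T\,d\nu-\xi\Big|_*^2\Big\}. \tag{3.2}$$

(c) *If all exponents in $T$ are rational, then $\mathcal E(K)\sim cK^{-\kappa}$ for some $c>0$ and some rational $\kappa>0$.*

In (3.2), $\nu$ represents the escaping mass. The first term is its energy, and the second is the cost of the correction made by the bulk.

*Proof.* Put $\Lambda_K(\lambda)=\ln\mathbb E_\pi[e^{\lambda\cdot(T-\tau)}\mathbf 1_{B_K}]$. Then $\Phi_K(\theta-\lambda)=\Phi(\theta)-\lambda\cdot\xi+\Lambda_K(\lambda)$, so Lemma 2.2 gives
$$\mathcal E(K)=\max_\lambda\{\lambda\cdot\xi-\Lambda_K(\lambda)\}. \tag{3.3}$$
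The maximum is attained at $\lambda_K=\theta-\theta_K$, which tends to $0$. By confinement, the $\pi$-integral of any function of polynomial growth over $Q_n\setminus B_K$ is $O(e^{-cK})$.

**Step 1: the size of $V$.** A small fixed multiple of $K^{-N}\xi$ is admissible. Hence $V(K)\ge cK^{-N}$, and terms of order $e^{-cK}$ are $o(V(K))$.

Let $\hat\lambda_K$ be the maximizer in (3.1). The vectors $s\hat\lambda_K$ with $0\le s\le1$ are admissible, so $\hat\lambda_K\cdot\xi\ge\hat\lambda_K^\top\Sigma\hat\lambda_K$. Therefore
$$V(K)\ge\tfrac12\hat\lambda_K^\top\Sigma\hat\lambda_K .$$
Since $V$ is nonincreasing, $\hat\lambda_K$ is bounded. Any limit point $\lambda$ satisfies $\lambda\cdot T\le F$ on $Q_n$, and so $\lambda\cdot\xi\le0$ by (2.3). It follows that $V(K)\to0$ and $|\hat\lambda_K|^2=O(V(K))$.

**Step 2: the lower bound.** Fix $s\in(0,1)$, and put $\lambda=s\hat\lambda_K$ and $u=\lambda\cdot(T-\tau)$. On $B_K$ we have $u\le sF+C$. Moreover,
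$$e^u\le1+u+\tfrac12u^2+\tfrac16|u|^3e^{u_+},\qquad \mathbb E_\pi\big[|T-\tau|^3e^{sF}\big]<\infty .$$
Since $\mathbb E_\pi u=0$, we obtain
$$\Lambda_K(\lambda)\le\tfrac12\lambda^\top\Sigma\lambda+O(|\lambda|^3)+O(e^{-cK}).$$
By (3.3) and Step 1, $\mathcal E(K)\ge sV(K)-o(V(K))$.

**Step 3: the upper bound.** Fix $r>1$. By (2.2), $\lambda_K\cdot T\le F+C\ln(2+|x|)$ on $B_K$. The right side is at most $rF$ outside a fixed ball. Inside that ball, $\lambda_K\cdot T\le1\le F$ for large $K$, because $\lambda_K\to0$. Thus $\lambda_K/r$ is admissible for large $K$.

The inequality $e^u\ge1+u+u^2/2+u^3/6$, valid for all real $u$, gives
$$\Lambda_K(\lambda_K)\ge\tfrac12\lambda_K^\top\Sigma\lambda_K-O(|\lambda_K|^3)-O(e^{-cK})\ge\tfrac1{2r}\lambda_K^\top\Sigma\lambda_K-O(e^{-cK})$$
for large $K$. Hence $\mathcal E(K)\le rV(K)+O(e^{-cK})$. Letting $s\uparrow1$ and $r\downarrow1$, after $K\to\infty$, proves (a).

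**Step 4: duality and the power law.** For admissible $\lambda$ and any $\nu$,
$$\lambda\cdot\xi-\tfrac12\lambda^\top\Sigma\lambda\le\int F\,d\nu+\lambda\cdot\Big(\xi-\int T\,d\nu\Big)-\tfrac12\lambda^\top\Sigma\lambda\le\int F\,d\nu+\tfrac12\Big|\int T\,d\nu-\xi\Big|_*^2 .$$
The point $\lambda=0$ satisfies all constraints strictly, and $B_K$ is compact. The Karush–Kuhn–Tucker theorem for semi-infinite programs [13] therefore gives a finitely supported $\nu$, carried by $\{\hat\lambda_K\cdot T=F\}$, with $\xi-\Sigma\hat\lambda_K=\int T\,d\nu$. For this pair both inequalities are equalities. This proves (b).

If the exponents are rational, (3.1) and the Tarski–Seidenberg theorem show that $V$ is a semialgebraic function of $K$. A positive semialgebraic function on a half-line is asymptotic to a positive multiple of a rational power [14]. Since $V(K)\to0$, (c) follows. $\square$

When a single constraint escapes, the price is a pointwise minimum.

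**Corollary 3.2** (One escaping constraint). *Let $\theta$ be confining. Suppose that $T_1\ge0$, that $|T_k|\le CF$ for $k\ge2$, and that $\rho_K=\min_{B_K}F/T_1$ tends to $0$. For every $\Delta>0$, the target $\tau+\Delta e_1$ is feasible with bulk $\pi$, and $\mathcal E(K)\sim\Delta\rho_K$.*

*Proof.* Since $T_1/F$ is unbounded, $(\lambda\cdot T)/F$ can be bounded below only if $\lambda_1\ge0$. So Lemma 2.4 applies. In (3.1), take $\lambda=\rho_Ke_1$. In (3.2), take an atom of mass $\Delta/T_1(x)$ at a minimizer $x$ of $F/T_1$. Both values are $\Delta\rho_K+O(\rho_K^2)$. $\square$

## 4. Second-moment programs: the exponent theorem

Let $P$ be a set of pairs $\{i,j\}$, with $i=j$ allowed. A *second-moment program* has the statistics $x_1,\dots,x_n$ and $x_ix_j$ for $\{i,j\}\in P$. Let $L=\{i:\{i,i\}\in P\}$, and let $U$ be its complement. Thus $U$ consists of the coordinates whose variance is not prescribed. Write $Q_L$ for the vectors in $Q_n$ supported on $L$, and $x_L$ for the vector obtained from $x$ by setting the coordinates in $U$ to zero.

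Let $\mathcal P$ be the map that sets the entries of a symmetric matrix outside $P$ to zero. Let $\mathrm{CP}_n$ be the closed convex cone of completely positive matrices, that is, finite sums of matrices $vv^\top$ with $v\in Q_n$. We use the trace inner product and the Frobenius norm.

For a confined target, write
$$\theta\cdot T=\beta\cdot x+q(x),\qquad q(x)=x^\top Mx,\qquad M=\mathcal PM .$$
Since $F\ge1$, the matrix $M$ is copositive: $q\ge0$ on $Q_n$. Both $|x_i|$ and $|\theta\cdot T|$ are at most $CF$. By (2.3), the means have no excess and $\theta\cdot\xi=0$. We therefore write $\xi=(0,\Delta)$, where $\Delta=\mathcal P\Delta$ is the matrix of excess second moments, and
$$\langle M,\Delta\rangle=0. \tag{4.1}$$

The following condition separates the exponent $1/2$ from the others. Empty sums are allowed in it.

**(Z)** For each $u\in U$, there are finitely many $z_{uk}\in Q_L$ with $q(z_{uk})=0$ such that $\sum_k(z_{uk})_i=\Delta_{ui}$ for all $i\in L$ with $\{u,i\}\in P$.

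**Theorem 4.1** (Wall exponents of second-moment programs).

(a) *Every feasible target of a second-moment program satisfies $\mathcal E(K)=O(K^{-1/2})$.*

(b) *If the target is confined and ill posed, then $\mathcal E(K)\sim cK^{-\kappa}$, where $c>0$ and*
$$\kappa\in\{\tfrac12\}\cup\big(\mathbb Q\cap[\tfrac23,1]\big).$$
*Here $\kappa=1$ if and only if $\Delta\in\mathcal P(\mathrm{CP}_n)$, and $\kappa=1/2$ if and only if (Z) fails.*

(c) *Every number in this set is the exponent of a confined ill-posed target. The exponents $1/2$, $2/3$ and $1$ occur for $n=2$. For integers $1\le j\le m$, the exponent $2m/(2m+j)$ occurs for $n=4m+1$.*

We prove (a) directly. We then reduce (b) and (c) to a matrix completion problem.

### 4.1. Proof of Theorem 4.1 (a)

The idea is to move $\theta_K$ by $O(K^{-1/2})$ so that its Gibbs weight has negligible mass outside the box.

In this subsection only, write $\theta_K\cdot T=\beta\cdot x+x^\top Mx$. The coefficients depend on $K$ but are bounded, say $|\beta|\le R$. By (2.2), $x^\top Mx\ge-CK$ on $B_K$. Homogeneity then gives
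$$x^\top Mx\ge-C|x|^2/K\qquad(x\in Q_n).$$
Let $u\in U$, so that $M_{uu}=0$. Evaluating (2.2) at $Ke_u$ and at $Ke_u+\sqrt K\,e_i$, for $i\ne u$, gives
$$\beta_u\ge-CK^{-1/2},\qquad M_{ui}\ge-CK^{-1/2}.$$

Let $\theta'=\theta_K+AK^{-1/2}(1,\dots,1)$, with $A$ a large constant. All statistics are nonnegative, so $\theta'\cdot T\ge\theta_K\cdot T$. In $\theta'\cdot T$, each product $x_ux_i$ with $u\in U$ has a nonnegative coefficient, and $x_u$ has coefficient at least $\frac A2K^{-1/2}$. The quadratic terms in $x_L$ sum to at least $\frac A2K^{-1/2}|x_L|^2$. With $r(x)=\sum_{u\in U}x_u+|x_L|^2$, we obtain
$$\theta'\cdot T\ge\tfrac A2K^{-1/2}r-R\sqrt r .$$
Outside $B_K$ we have $r\ge K$, and hence $\sqrt r\le K^{-1/2}r$. If $A\ge2R+4$, it follows that $\theta'\cdot T\ge\sqrt K+K^{-1/2}r$ there. Therefore
$$\int_{Q_n}e^{-\theta'\cdot T}\le\int_{B_K}e^{-\theta_K\cdot T}+O\big(K^{n/2}e^{-\sqrt K}\big).$$
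The integral on the right has a positive limit, and $(\theta'-\theta_K)\cdot t=O(K^{-1/2})$. Thus $H\le\Phi(\theta')\le H_K+O(K^{-1/2})$. $\square$

### 4.2. Reduction to completely positive completion

**Lemma 4.2** (Constructing targets). *Let $\theta=(\beta,M)$ be confining. If $\Delta$ lies in the closure of $\mathcal P(\mathrm{CP}_n)$ and satisfies (4.1), then $\tau+(0,\Delta)$ is feasible with bulk $\pi$.*

*Proof.* Suppose that $\lambda\cdot T=\beta'\cdot x+x^\top M'x\ge-CF$. Then $M'+CM$ is copositive and supported on $P$. Hence $\langle M',\Delta\rangle=\langle M'+CM,\Delta\rangle\ge0$, which is (2.3). $\square$

For a confined ill-posed target and $\eta>0$, define
$$W(\eta)=\min_{X\in\mathrm{CP}_n}\Big\{\eta\operatorname{tr}X+\langle M,X\rangle+\|\mathcal PX-\Delta\|^2\Big\}. \tag{4.2}$$
All three terms are nonnegative, and the first guarantees that a minimizer $X_\eta$ exists.

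**Lemma 4.3** (Matrix form of the price). *$\mathcal E(K)\asymp W(1/K)$ as $K\to\infty$.*

*Proof.* We have $F\ge c(1+|x|)$ and $0\le q=F-\beta\cdot x-C_0\le CF$. Hence $F\asymp1+|x|+q$.

Given $\nu$ in (3.2), put $X=\int xx^\top d\nu\in\mathrm{CP}_n$. Then $\operatorname{tr}X\le\sqrt n\,K\int|x|\,d\nu$ and $\langle M,X\rangle=\int q\,d\nu$. Thus $W(1/K)\le CV(K)$, and in particular $W(1/K)\to0$.

Conversely, write $X_{1/K}=\sum_kv_kv_k^\top$ with nonzero $v_k\in Q_n$. Let $\nu$ put mass $|v_k|^2/K^2$ at $Kv_k/|v_k|$. Then $\int xx^\top d\nu=X_{1/K}$ and $\int(1+|x|)\,d\nu\le2\operatorname{tr}X_{1/K}/K$. Hence $V(K)\le C\big(W(1/K)+W(1/K)^2\big)$. Theorem 3.1 (a) completes the proof. $\square$

### 4.3. Proof of Theorem 4.1 (b)

By Theorem 3.1 and Lemma 4.3, $W(\eta)\asymp\eta^\kappa$ as $\eta\downarrow0$, with $\kappa$ rational. In particular $\mathcal PX_\eta\to\Delta$, so the entries of $\Delta$ are nonnegative.

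**Step 1: the exponent $1$.** Since $\Delta\ne0$, we have $\operatorname{tr}X_\eta\ge c$. Thus $W(\eta)\ge c\eta$ and $\kappa\le1$. If $\kappa=1$, then $X_\eta$ is bounded, and any limit point $X\in\mathrm{CP}_n$ satisfies $\mathcal PX=\Delta$. Conversely, any such $X$ has $\langle M,X\rangle=0$ by (4.1), so $W(\eta)\le\eta\operatorname{tr}X$ and $\kappa=1$.

**Step 2: if (Z) holds, then $\kappa\ge2/3$.** The $L\times L$ block of $X_\eta$ is bounded, because its diagonal converges. Let $X^0\in\mathrm{CP}_n$ be a limit point of this block, extended by zeros. It agrees with $\Delta$ on the pairs of $P$ inside $L$. For $s\ge1$, put
$$X=X^0+\sum_{\substack{\{u,u'\}\in P\\u,u'\in U}}\Delta_{uu'}(e_u+e_{u'})(e_u+e_{u'})^\top+\sum_{u,k}\Big(se_u+\frac{z_{uk}}s\Big)\Big(se_u+\frac{z_{uk}}s\Big)^{\!\top}. \tag{4.3}$$
This matrix is completely positive. The diagonal entries indexed by $U$ are not prescribed, so
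$$\mathcal PX=\Delta+s^{-2}\,\mathcal P\sum_{u,k}z_{uk}z_{uk}^\top .$$
By (4.1) and $q(z_{uk})=0$, we get $\langle M,X\rangle=\langle M,\mathcal PX\rangle=0$. Also $\operatorname{tr}X=O(s^2)$. Therefore $W(\eta)\le C(\eta s^2+s^{-4})$, and $s^2=\eta^{-1/3}$ gives $W(\eta)=O(\eta^{2/3})$.

**Step 3: if (Z) fails, then $\kappa=1/2$.** If $z\in Q_L$ is a zero of $q$ with support $I$, then $z$ minimizes $q$ on $Q_n$, so $M_{II}z_I=0$. Conversely, every nonnegative vector supported in $I$ that solves this equation is a zero. The zeros in $Q_L$ thus form a finite union of polyhedral cones. The convex cone they generate is polyhedral, and its coordinate projections are closed.

Suppose that (Z) fails at $u$. By separation, there is a vector $\varphi$, supported on $\{i\in L:\{u,i\}\in P\}$, such that
$$\varphi\cdot z\le0\ \text{ for every zero }z\in Q_L,\qquad \sum_i\varphi_i\Delta_{ui}>0 .$$
The polyhedron $\{x\in Q_L:\varphi\cdot x=1\}$ is nonempty and contains no zero of $q$. By the Frank–Wolfe theorem [15], a quadratic function bounded below on a nonempty polyhedron attains its infimum. The infimum of $q$ here is therefore positive, and homogeneity gives
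$$(\varphi\cdot x)_+^2\le Cq(x)\qquad(x\in Q_L).$$
For $u'\in U$, copositivity and $M_{u'u'}=0$ force row $u'$ of $M$ to be nonnegative. Hence $q(x_L)\le q(x)$, and the last inequality holds on all of $Q_n$.

Write $X_\eta=\sum_vvv^\top$ with $v\in Q_n$. By the Cauchy–Schwarz inequality,
$$\sum_i\varphi_i(X_\eta)_{ui}\le\sum_vv_u(\varphi\cdot v)_+\le C\big(\operatorname{tr}X_\eta\cdot\langle M,X_\eta\rangle\big)^{1/2}.$$
The left side has a positive limit. It follows that
$$W(\eta)\ge2\big(\eta\operatorname{tr}X_\eta\cdot\langle M,X_\eta\rangle\big)^{1/2}\ge c\,\eta^{1/2}.$$
Together with part (a), this gives $\kappa=1/2$. Steps 1–3 prove (b). $\square$

**Remark 4.4** (Where the exponents below $1$ arise). If no pair of $P$ joins $L$ to $U$, then (4.3) with no vectors $z_{uk}$ is an exact completion, so $\kappa=1$. This covers confined ill-posed programs with no variances, and those with all variances.

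The exponents in $[2/3,1)$ require a further degeneracy. Suppose that (Z) holds and that the $L\times L$ block of $\Delta$ lies in the relative interior of the cone
$$\{\mathcal PX:\ X\in\mathrm{CP}_n\text{ is supported on }L\times L,\ \langle M,X\rangle=0\}.$$
For large $s$, the error $s^{-2}\mathcal P\sum z_{uk}z_{uk}^\top$ can then be absorbed by changing $X^0$, and again $\kappa=1$.

### 4.4. Proof of Theorem 4.1 (c)

The two-dimensional cases are computed in Example 6.2. Every rational in $[2/3,1)$ equals $2m/(2m+j)$ for some integers $1\le j\le m$, which we now fix.

We construct a program in which a completion error $\varepsilon$ lets the difference of two Gram vectors have squared length of order $\varepsilon^{j/m}$, and no more. A coordinate without a variance constraint must have inner product $1$ with that difference.

**Step 1: the program.** Label the $4m+1$ coordinates by
$$a_0,\dots,a_m,\qquad b_0,\dots,b_m,\qquad a_1',\dots,a_{m-1}',\qquad b_1',\dots,b_{m-1}',\qquad u .$$
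Let $P$ consist of the following pairs.

- (P1) All pairs among the $a_k$ and $a_k'$, and all pairs among the $b_k$ and $b_k'$, including repeated indices.
- (P2) $\{a_k,b_l\}$ for $l\notin\{k,k+2\}$.
- (P3) $\{a_k',b_k'\}$ for $1\le k\le m-1$.
- (P4) $\{a_m,b_m\}$.
- (P5) $\{u,a_j\}$ and $\{u,b_j\}$.

Thus $U=\{u\}$. Take $\beta=(1,\dots,1)$ and
$$q(x)=\sum_{k=1}^{m-1}\Big[(x_{a_k'}-x_{a_{k-1}}-x_{a_k})^2+(x_{b_k'}-x_{b_k}-2x_{b_{k+1}})^2\Big].$$
This parameter is confining, and $M$ is supported on (P1).

Let $\Xi$ be the matrix that extends a vector with coordinates $(a,b,u)$ by the rules $x_{a_k'}=x_{a_{k-1}}+x_{a_k}$ and $x_{b_k'}=x_{b_k}+2x_{b_{k+1}}$. Its entries are nonnegative, and $M\Xi=0$. Index $\mathbb R^{m+1}$ by $0,\dots,m$, and put $G=I+(2m+2)\mathbf 1\mathbf 1^\top$. For a square matrix $Y$ of order $m+1$ and $s\geq0$, define
$$X(Y,s)=\Xi\begin{pmatrix}G&G-Y&e_j\\(G-Y)^\top&G&0\\e_j^\top&0&s\end{pmatrix}\Xi^\top,\qquad \Delta=\mathcal PX(0,0).$$
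Then $\langle M,X(Y,s)\rangle=0$ for all $Y$ and $s$, and so $\langle M,\Delta\rangle=0$.

**Step 2: the upper bound.** For $0<z\le1$, put $D_z=\operatorname{diag}(1,z,\dots,z^m)$ and
$$Y_0=I-\tfrac12\sum_{k=1}^{m-1}e_{k-1}e_{k+1}^\top,\qquad Y=\tfrac14D_zY_0D_z,\qquad s=10z^{-2j}.$$
The only nonzero entries of $Y$ are $Y_{kk}=z^{2k}/4$ and $Y_{k-1,k+1}=-z^{2k}/8$. In particular,
$$(e_{k-1}+e_k)^\top Y(e_k+2e_{k+1})=Y_{kk}+2Y_{k-1,k+1}=0\qquad(1\le k\le m-1).$$
Hence $X(Y,s)$ agrees with $\Delta$ on every pair of $P$ except (P4), where the error is $z^{2m}/4$.

We check that $X(Y,s)$ is completely positive. In operator norm, $\|Y_0-I\|\le1/2$. Thus $Y_0+Y_0^\top\succeq I$ and $Y_0D_z^2Y_0^\top\preceq\frac94I$, and so
$$I-(I-Y)(I-Y)^\top=Y+Y^\top-YY^\top\succeq\big(\tfrac14-\tfrac9{64}\big)D_z^2\succeq s^{-1}e_je_j^\top .$$
By the Schur complement criterion,
$$R=\begin{pmatrix}I-s^{-1}e_je_j^\top&I-Y\\(I-Y)^\top&I\end{pmatrix}\succeq0 .$$
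The diagonal entries of $R$ are at most $1$. So $R=\sum_{k=1}^{2m+2}r_kr_k^\top$, with all entries of $r_k$ in $[-1,1]$. Consequently
$$R+(2m+2)\mathbf 1\mathbf 1^\top=\tfrac12\sum_k\big[(\mathbf 1+r_k)(\mathbf 1+r_k)^\top+(\mathbf 1-r_k)(\mathbf 1-r_k)^\top\big]$$
is completely positive. The middle factor of $X(Y,s)$ is this matrix, bordered by zeros, plus $vv^\top$ with $v=(s^{-1/2}e_j,\,0,\,s^{1/2})\ge0$. Since $\Xi$ is nonnegative, $X(Y,s)\in\mathrm{CP}_n$.

Letting $z\downarrow0$ shows that $\Delta$ lies in the closure of $\mathcal P(\mathrm{CP}_n)$. By Lemma 4.2, $\tau+(0,\Delta)$ is a confined target, and it is ill posed because $\Delta\neq0$. Moreover, $W(\eta)\le C(\eta z^{-2j}+z^{4m})$. The choice $z=\eta^{1/(4m+2j)}$ gives
$$W(\eta)\le C\eta^{2m/(2m+j)}. \tag{4.4}$$

**Step 3: the lower bound.** Put $\varepsilon=W(\eta)^{1/2}$, which is positive and tends to $0$. Represent $X_\eta$ as the Gram matrix of vectors $\mathbf a_k,\mathbf b_k,\mathbf a_k',\mathbf b_k',\mathbf u$. Each inner product indexed by $P$ is within $\varepsilon$ of the corresponding entry of $\Delta$. In particular, all these vectors except $\mathbf u$ are bounded. The inequality $\langle M,X_\eta\rangle\le\varepsilon^2$ gives
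$$|\mathbf a_k'-\mathbf a_{k-1}-\mathbf a_k|\le\varepsilon,\qquad|\mathbf b_k'-\mathbf b_k-2\mathbf b_{k+1}|\le\varepsilon .$$

Now define $Y_{kl}=G_{kl}-\mathbf a_k\cdot\mathbf b_l$ and $\mathbf p_k=\mathbf a_k-\mathbf b_k$. By (P1),
$$\mathbf p_k\cdot\mathbf p_l=Y_{kl}+Y_{lk}+O(\varepsilon).$$
By (P2), $Y_{kl}=O(\varepsilon)$ for $l\notin\{k,k+2\}$. Substituting the two approximate linear relations into (P3) then gives $Y_{kk}+2Y_{k-1,k+1}=O(\varepsilon)$. Therefore
$$|\mathbf p_k|^2=-4\,\mathbf p_{k-1}\cdot\mathbf p_{k+1}+O(\varepsilon)\qquad(1\le k\le m-1). \tag{4.5}$$
By (P4), $|\mathbf p_m|^2=O(\varepsilon)$.

Set $\ell_k=\ln(|\mathbf p_k|^2+\varepsilon)$. Equation (4.5) and the Cauchy–Schwarz inequality give $2\ell_k\le\ell_{k-1}+\ell_{k+1}+C$. Thus $k\mapsto\ell_k+Ck^2/2$ is convex. Since $\ell_0\le C$ and $\ell_m\le\ln\varepsilon+C$, we conclude that
$$|\mathbf p_j|^2\le C\varepsilon^{j/m}.$$
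By (P5), $\mathbf u\cdot\mathbf p_j=1+O(\varepsilon)$, and so $|\mathbf u|^2\ge c\,\varepsilon^{-j/m}$. Hence
$$\varepsilon^2=W(\eta)\ge\eta|\mathbf u|^2\ge c\,\eta\,\varepsilon^{-j/m},$$
which gives $W(\eta)\ge c\,\eta^{2m/(2m+j)}$. Together with (4.4) and Lemma 4.3, this proves (c). $\square$

## 5. The exact price without variance constraints

Suppose that $P$ has no repeated indices. Prescribe means $\mu_i>0$ and product moments $\mu_i\mu_j+\Delta_{ij}$ for $\{i,j\}\in P$, where the $\Delta_{ij}$ are nonnegative and not all zero. With $S$ ranging over nonempty subsets of $\{1,\dots,n\}$, define
$$J(\Delta)=\min\Big\{\sum_Sw_S\sum_{i\in S}\frac1{\mu_i}:\ w\ge0,\ \sum_{S\supseteq\{i,j\}}w_S=\Delta_{ij}\text{ for all }\{i,j\}\in P\Big\}. \tag{5.1}$$

**Theorem 5.1** (The finite-box price in dimension $n$). *For these targets, $K\mathcal E(K)\to J(\Delta)$. Moreover, with empty maxima equal to zero,*
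$$\sum_i\frac1{\mu_i}\max_{j:\{i,j\}\in P}\Delta_{ij}\ \le\ J(\Delta)\ \le\sum_{\{i,j\}\in P}\Delta_{ij}\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big). \tag{5.2}$$
*The first inequality is an equality if $P$ is a forest. If all $\Delta_{ij}$ are positive, the second is an equality exactly when $P$ is a matching.*

*Proof.* The matrix $\sum_P\Delta_{ij}(e_i+e_j)(e_i+e_j)^\top$ is a completely positive completion of $\Delta$. By Lemma 4.2, the bulk is the product of exponential laws with means $\mu_i$. We may take $F=1+\sum_ix_i/\mu_i$.

Both $F$ and $T$ are affine in each coordinate separately. Replace each point $x$ by the law of independent $\{0,K\}$-valued coordinates with means $x_i$. This changes neither integral in (3.2), and mass at the origin can be discarded. It therefore suffices to consider
$$\nu=\sum_Sw_SK^{-2}\delta_{K\mathbf 1_S}.$$
An optimal $w$ in (5.1) gives $KV(K)\le J(\Delta)+O(1/K)$. Conversely, $K\int F\,d\nu$ is at least the objective in (5.1). The minimizing weights in (3.2) are therefore bounded. Their quadratic penalty tends to zero, so every limit point is feasible in (5.1). Hence $KV(K)\to J(\Delta)$.

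The upper bound in (5.2) comes from using only the sets $S\in P$. The lower bound holds because $\sum_{S\ni i}w_S\ge r_i:=\max_j\Delta_{ij}$.

Let $P$ be a forest, and choose $R\ge2\max_ir_i$. On each edge there is a law of two indicators with means $r_i/R$ and $r_j/R$ and product moment $\Delta_{ij}/R$. These laws have consistent marginals, so they extend to a Markov law on the forest. Multiplying that law by $R$ gives weights attaining the lower bound.

For a matching, the two bounds coincide. Otherwise $P$ contains distinct pairs $\{i,j\}$ and $\{i,k\}$. Start from the weights on the sets $S\in P$. Remove a small weight $\varepsilon$ from each pair of $P$ inside $\{i,j,k\}$, and give that triple the weight $\varepsilon$. The constraints still hold, and the cost falls by at least $\varepsilon/\mu_i$. $\square$

The right side of (5.2) is the formula proposed in [1]. It fails already for a path on three vertices with unit means and unit excesses, where the constant is $3$ rather than $4$. The saving arises because one escaping mass can serve several pairs at once.

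**Remark 5.2** (The constant is hard to compute). Take a graph with $k$ vertices and add a new vertex $0$. Prescribe unit means, excess $0$ on the original edges, and excess $1$ on every pair $\{0,i\}$. In (5.1), only sets consisting of $0$ and an independent set are useful, and each original vertex must be covered with total weight $1$. Thus $J(\Delta)-k$ is the fractional chromatic number of the graph. Computing this number is NP-hard [16].

## 6. Examples

**Example 6.1** (Insufficient damping behind a wall). Let $p>q>1$ and $1/p+1/q>1$. By [1, Theorem 4.1 (iii)], damping of these orders cannot normalize an attractive coupling. Prescribe the moments of $x,y,x^p,y^q$ to be those of
$$\pi\propto\exp(-\beta_1x-\beta_2y-\alpha x^p-\alpha'y^q),\qquad\alpha,\alpha'>0,$$
and raise the product moment by $\Delta>0$. Corollary 3.2 applies with $T_1=xy$.

At infinity, $F\sim\alpha x^p+\alpha'y^q$. For fixed $y$, the ratio $(\alpha x^p+\alpha'y^q)/(xy)$ is smallest at $x^p=\alpha'y^q/((p-1)\alpha)$, and its minimum decreases in $y$. At $y=K$, this point lies in the box for large $K$. Therefore
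$$\mathcal E(K)\sim\Delta\,p\,\alpha^{1/p}\Big(\frac{\alpha'}{p-1}\Big)^{1-1/p}K^{-q(1/p+1/q-1)}. \tag{6.1}$$
The same calculation covers one-sided damping, where $y^q$ is absent: put $q=1$ and $\alpha'=\beta_2>0$. The exponent in (6.1) tends to zero as $1/p+1/q\downarrow1$. Thus the wall is most expensive when the damping almost suffices.

**Example 6.2** (One prescribed variance). Prescribe $\mathbb E[X]=\mathbb E[Y]=1$, $\mathbb E[XY]=1+\Delta$ and $\mathbb E[X^2]=\omega$, with $\Delta>0$. For $1<\omega<2$, there is a density proportional to $e^{-\beta_1x-\alpha x^2}$, with $\alpha>0$, that has mean $1$ and second moment $\omega$ [2]. Table 1 gives the price in all three regimes.

**Table 1.** The price of the wall with one prescribed variance.

| Target | Exponent | Asymptotic value of $\mathcal E(K)$ |
|---|---|---|
| $1<\omega<2$ | $1/2$ | $2\sqrt\alpha\,\Delta\,K^{-1/2}$ |
| $\omega=2$ | $2/3$ | $3\cdot2^{-5/3}\Delta^{4/3}K^{-2/3}$ |
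| $\omega=2+A$, $A>0$ | $1$ | $\big(\Delta+\max\{A,\Delta^2/A\}\big)K^{-1}$ |

The first row is (6.1) with $p=2$ and $q=\alpha'=1$. In the other rows, Lemma 4.2 shows that the bulk is $e^{-x-y}$, and we take $F=1+x+y$.

*The case $\omega=2$.* Under the bulk, $x^2-4x+2$ is orthogonal to $1,x,y,xy$ and has variance $4$. The diagonal entry of $\Sigma^{-1}$ belonging to $x^2$ is therefore $1/4$. In (3.2), put mass $\Delta/(sK)$ at $(s,K)$, where $s=(4K^2/\Delta)^{1/3}$. The value is
$$\frac\Delta s+\frac{\Delta^2s^2}{8K^2}+O(K^{-1})=\frac{3\Delta}{2s}+O(K^{-1}).$$
In (3.1), take $\lambda\cdot T=\gamma xy-\frac14\gamma^2K(x^2-4x)$, where $\gamma=2/s$. This is at most $y^2/K+\gamma^2Kx$, so $\lambda$ is admissible for large $K$. Its value is
$$\gamma\Delta-\tfrac18\gamma^4K^2+O(K^{-1})=\frac{3\Delta}{2s}+O(K^{-1}).$$
The two bounds give the second row.

*The case $\omega=2+A$.* Let $s=\min\{1,A/\Delta\}$. In (3.2), put mass $\Delta/(sK^2)$ at $(sK,K)$ and mass $(A-\Delta)_+/K^2$ at $(K,0)$. In (3.1), take
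$$\lambda\cdot T=\frac{xy+x^2}K\quad\text{if }A\ge\Delta,\qquad\lambda\cdot T=\frac{xy+2xy/s-x^2/s^2}K\quad\text{if }A<\Delta .$$
Both functions are at most $x+y$ on the box. The upper and lower bounds equal the third row, up to $O(K^{-2})$.

## 7. Discussion, limitations, and open problems

Damping and truncation are presented in [1] as alternative repairs. Example 6.1 shows how they interact: damping that is too weak to restore a maximizer slows the convergence of the truncated programs. For second-moment programs, Theorem 4.1 (a) limits this slowdown. A box of side $O(\delta^{-2})$ always brings the entropy within $\delta$ of its supremum, with a constant depending on the target, and the first row of Table 1 shows that this order can be necessary.

Two questions remain open.

(1) We do not classify the rates for unconfined targets. The bulk then lacks exponential decay, and Steps 2 and 3 of the proof of Theorem 3.1 no longer apply. In particular, we do not know whether the gap between $1/2$ and $2/3$ persists.

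(2) We have not shown that the dimension $4m+1$ is minimal. It is not minimal for the exponent $2/3$, and we do not know which exponents occur in a given dimension $n\ge3$.

## 8. Conclusions

For confined ill-posed targets with polynomial constraints, the price of a receding wall is asymptotically a pure power, determined by the energy of the escaping mass and the covariance of the bulk. For second-moment programs with such targets, the rate $1/K$ occurs exactly when the excess has a completely positive completion. Otherwise the exponent is $1/2$ or a rational number in $[2/3,1)$, and each of these values occurs.

## References

1. A. M. D. Aljohani, K. M. Alhawiti, Gibbs normalizability and maximum-entropy programs with bilinear moment constraints on orthants, AIMS Press, 2026.
2. D. C. Dowson, A. Wragg, Maximum-entropy distributions having prescribed first and second moments, *IEEE Trans. Inform. Theory*, **19** (1973), 689–693.
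3. I. Csiszár, F. Matúš, Information projections revisited, *IEEE Trans. Inform. Theory*, **49** (2003), 1474–1490.
4. M. Junk, Maximum entropy for reduced moment problems, *Math. Models Methods Appl. Sci.*, **10** (2000), 1001–1025.
5. C. D. Hauck, C. D. Levermore, A. L. Tits, Convex duality and entropy-based moment closures: characterizing degenerate densities, *SIAM J. Control Optim.*, **47** (2008), 1977–2015.
6. P. L. Novi Inverardi, A. Tagliani, Stieltjes and Hamburger reduced moment problem when MaxEnt solution does not exist, *Mathematics*, **9** (2021), 309.
7. M. Levine, D. Richards, J. Su, Non-steepness and maximum likelihood estimation properties of the truncated multivariate normal distributions, arXiv:2303.10287, 2023.
8. A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I, *Theory Probab. Appl.*, **14** (1969), 51–64.
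9. D. Drusvyatskiy, G. Pataki, H. Wolkowicz, Coordinate shadows of semidefinite and Euclidean distance matrices, *SIAM J. Optim.*, **25** (2015), 1160–1178.
10. J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, **10** (2000), 1228–1248.
11. S. Tanigawa, Singularity degree of the positive semidefinite matrix completion problem, *SIAM J. Optim.*, **27** (2017), 986–1009.
12. A. Ben-Tal, A. Nemirovski, *Lectures on modern convex optimization*, Philadelphia: SIAM, 2001.
13. R. Hettich, K. O. Kortanek, Semi-infinite programming: theory, methods, and applications, *SIAM Rev.*, **35** (1993), 380–429.
14. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.
15. M. Frank, P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.*, **3** (1956), 95–110.
16. C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, *J. ACM*, **41** (1994), 960–981.
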